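# Upper Confidence Drift Control for Finite-Buffer Online Learning with Adversarial Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial losses and i.i.d. constraints of unknown distribution, when the constraint imbalance must fit in a finite buffer such as a queue or a battery. Existing guarantees need a buffer of order $\sqrt T$ for regret of order $\sqrt T$. We determine the trade-off between the two up to logarithmic factors.

Against an oblivious adversary, our *upper confidence drift control* algorithm stays within any prescribed buffer $B\gtrsim\log T$ with high probability. Its expected regret is at most $\widetilde{\mathcal O}(\sqrt T)+T\,\omega(\mathcal O(\log T)/B)$, where $\omega$ is the Jensen gap of the value function in hindsight. On every instance with nondegenerate noise, a cost of order $T\,\omega(\Omega(1)/B)$ is unavoidable up to an additive $\mathcal O(\sqrt T)$, even for a known constant loss. If the dual function satisfies an error bound of order $r$, a buffer of size $\mathcal O(T^{(r-1)/(2r)}\log T)$ therefore suffices, and the exponent is tight. For energy harvesting with smooth losses, the right battery size is $\widetilde\Theta(T^{1/4})$.

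## 1 Introduction

Long-run resource constraints are often enforced by a physical buffer. A wireless sensor can spend more energy than it harvests only until its battery is empty. A data center can serve less work than it receives only until its queue is full. The cost of each decision depends on channel conditions or electricity prices, which need not follow a statistical model. The designer wants both low regret and a small buffer, since the buffer is paid for in hardware or in delay.

For stationary costs this trade-off is classical. A buffer of size $B$ costs about $1/B^2$ per round in smooth problems (Berry and Gallager, 2002), and far less in nondegenerate piecewise linear ones (Neely, 2007).

For adversarial losses, the known algorithms with $\mathcal O(\sqrt T)$ regret over $T$ rounds use a queue or battery of order $\sqrt T$ (Yu et al., 2017; Yu and Neely, 2019; Wei et al., 2020; Asgari and Neely, 2020). In these methods the queue acts as a Lagrange multiplier scaled by $\sqrt T$. In a stationary problem one can subtract its steady value (Huang and Neely, 2011), but under adversarial losses there is no steady value. To our knowledge, the following question has remained open:

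*How large a buffer does $\widetilde{\mathcal O}(\sqrt T)$ regret require when the losses are adversarial and the constraint distribution is unknown?*

We answer it for oblivious adversaries and full-information feedback. The answer depends on the losses only through their average, and one algorithm attains it without knowing that average. The table gives the worst case over several classes.

| Problem in hindsight | Previous guarantee | Required buffer |
|---|---|---|
| Dual error bound of order 1 | $\mathcal O(\sqrt T)$ | $\Theta(\log T)$ |
| Dual error bound of order $r>1$ | $\mathcal O(\sqrt T)$ | $\widetilde\Theta(T^{(r-1)/(2r)})$ |
| Energy harvesting, smooth losses | $\mathcal O(\sqrt T)$ | $\widetilde\Theta(T^{1/4})$ |
| Bounded multipliers only | $\mathcal O(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |

Our starting point is the analysis of constrained MDPs by Qiu et al. (2020). They run online learning over optimistic, lazily updated confidence sets. They control the violation through a high-probability drift bound on a virtual queue, obtained from an error bound on the dual function. We use the same three ingredients, but the drift now comes from steering between several optimistic learners, and the error bound determines the price of steering.

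Two difficulties arise. **(1)** The steering may correlate with the losses. Laziness prevents this: given the confidence set, the learners are deterministic throughout an epoch, and the queue follows a linear recursion whose mean can be computed. **(2)** Optimism leaves a systematic constraint error of order $T^{-1/2}$, which the feedback can amplify by a factor of about $B$. We cancel its mean with a second, independent estimate.

## 2 Related Work

Yu et al. (2017) obtain $\mathcal O(\sqrt T)$ regret with a virtual queue of order $\sqrt T$ for adversarial losses and stochastic constraints. Wei et al. (2020) add equality constraints and develop the error-bound argument that Qiu et al. (2020) carry over to unknown transition models. The closest works to ours are Yu and Neely (2019) and Asgari and Neely (2020), which obtain $\mathcal O(\sqrt T)$ regret with a battery of capacity $\mathcal O(\sqrt T)$.

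Other improvements concern different quantities. Constant violation is possible for deterministic constraints (Yu and Neely, 2020). Tightening stochastic constraints removes the one-sided cumulative violation (Kim and Lee, 2023), and constraints can be enforced in the mean at every round (Zuo and Stradi, 2026). The latter two guarantees do not give a small buffer, since a random walk with mean zero already ranges over distance $\sqrt T$. Recently, Yu et al. (2026) remove Slater's condition from cumulative guarantees, and Chiefari et al. (2026) treat replenishable budgets with approximate regret in the adversarial case.

Several of our ideas come from the stationary literature. Pushing a buffer toward its midpoint from both sides, so that first-order costs cancel, appears in Berry and Gallager (2002), Neely (2007), and Srivastava and Koksal (2013). Our lower bound is a finite-horizon generalization of the Berry–Gallager convexity argument. Huang and Neely (2011) relate queue fluctuations to the shape of the dual function. Removing first-order bias by sample splitting is standard in statistics (Chernozhukov et al., 2018).

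## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be convex and compact, with diameter at most $D$. In round $t=1,\dots,T$ the learner chooses $x_t\in\mathcal X$. It then observes a convex loss $f_t:\mathcal X\to[-1,1]$ and a continuous constraint function $g_t:\mathcal X\to[-1,1]^m$.

The losses are arbitrary but fixed in advance, with subgradients of Euclidean norm at most $G$. The $g_t$ are i.i.d. with unknown mean $g$. Their coordinates in a set $\mathcal I$ are convex and represent inequalities. The other coordinates are affine and represent equalities.

We write $a\preceq b$ if $a_i\le b_i$ for $i\in\mathcal I$ and $a_i=b_i$ for $i\notin\mathcal I$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$ norm and its induced matrix norm. Let $\mathcal U=\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$.

Put $\mathrm{viol}_i(y)=y_+$ for $i\in\mathcal I$, and $\mathrm{viol}_i(y)=|y|$ otherwise. Our two metrics are

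$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X:\,g(x)\preceq0}\sum_{t=1}^Tf_t(x),
$$

$$
\mathrm{Backlog}(T)=\max_{1\le a\le b\le T}\ \max_i\ \mathrm{viol}_i\Big(\sum_{t=a}^bg_{t,i}(x_t)\Big).
$$

For an inequality, the backlog is the peak of the queue $Q_{t+1,i}=(Q_{t,i}+g_{t,i}(x_t))_+$ started at zero.

**Assumption 3.1.** There is a known $\rho\in(0,1]$ such that for every $u\in\mathcal U$, some $x\in\mathcal X$ satisfies $g(x)\preceq\rho u$.

For inequalities alone this is Slater's condition. By convexity, $g(x)\preceq z$ is feasible whenever $\|z\|_1\le\rho$.

**Assumption 3.2.** There is a known $\kappa$ such that the average $\widehat g$ of $N$ samples satisfies $\mathbb E\sup_x|\widehat g_i(x)-g_i(x)|\le\kappa/\sqrt N$ for all $i$ and $N$.

One can take $\kappa=1$ for additive noise. For uniformly Lipschitz constraints, Dudley's entropy bound gives $\kappa=\mathcal O(\sqrt d)$. Asymptotic notation treats the problem constants as fixed, and a tilde hides powers of $\log T$.

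## 4 Proposed Algorithm

Upper confidence drift control (UCDC) keeps $2m$ online learners. The learner indexed by $u\in\mathcal U$ minimizes the losses while pushing the queue slightly in direction $u$. The queue determines only how their proposals are mixed.

Given a buffer size $B$, set

$$
\iota=\log(4mT^3),\quad \Gamma=\kappa+\sqrt{2\iota},\quad n_0=2\big\lceil(16m\Gamma/\rho)^2\big\rceil,\quad \delta=512m\iota/B .
$$

We require $B\ge2n_0$, a threshold of order $\log T$.

After $n_0$ warm-up rounds, time is divided into epochs $\{n+1,\dots,\min(2n,T)\}$, where $n=n_0,2n_0,4n_0,\dots$ and $n<T$. In epoch $n$, let $\widehat g^{\,0}$ be the average of $g_1,\dots,g_{n/2}$, and let $\widehat g^{\,1}$ be the average of $g_{n/2+1},\dots,g_n$. The parameters of the epoch are

$$
\varepsilon=\Gamma\sqrt{2/n},\qquad \alpha=\frac{5m\varepsilon}{\rho},\qquad \delta_n=\max\{\delta,8m\varepsilon\},\qquad R=\frac{64m\iota}{\delta_n}. \tag{1}
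$$

From $n\ge n_0$, $B\ge 2n_0$ and $\varepsilon^2n\ge4\iota$, we get

$$
\frac{m\varepsilon}{\rho}\le\frac1{16},\qquad \alpha\le\frac5{16},\qquad \delta_n\le\frac\rho2,\qquad 128\le R\le\min\Big\{\frac B8,\,2\varepsilon n\Big\}. \tag{2}
$$

Also, $R$ does not decrease from one epoch to the next. Call an estimate $\widehat g$ *accurate* if $\sup_x\|\widehat g(x)-g(x)\|\le\varepsilon$.

**Lemma 4.1.** In any epoch, each of $\widehat g^{\,0}$ and $\widehat g^{\,1}$ is accurate with probability at least $1-me^{-\iota}$.

The optimistic feasible set for a target $z$ is the closed convex set

$$
\mathcal X(z)=\{x\in\mathcal X:\ \mathrm{viol}_i(\widehat g^{\,0}_i(x)-z_i)\le\varepsilon\ \text{ for all } i\}.
$$

We replace it by $\mathcal X$ if it is empty. When $\widehat g^{\,0}$ is accurate, it contains every $x$ with $g(x)\preceq z$. Below, $\mathrm{clip}_a$ truncates each coordinate to $[-a,a]$.

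> **Algorithm 1: Upper Confidence Drift Control (UCDC)**
>
> 1. Play any fixed point for $n_0$ rounds. Set $Z_{n_0+1}=0$.
> 2. For each epoch $n$:
>    - Form $\widehat g^{\,0}$, $\widehat g^{\,1}$, the parameters (1), and $\zeta=\mathrm{clip}_{2\varepsilon}(Z_{n+1}/n)$.
>    - For $u\in\mathcal U$, let $x^u_{n+1}$ and $y^u$ be the points of least Euclidean norm in $\mathcal X(\delta_nu)$ and $\mathcal X(\rho u)$, respectively.
>    - In each round of the epoch, compute (3), play (4), observe $f_t$ and $g_t$, and update by (5) and (6).

### 4.1 Computing the Decisions

For $\|z\|\le1/m$, define $p_u(z)=\frac1{2m}+\frac12\langle u,z\rangle$. These weights form a probability distribution on $\mathcal U$ with mean $z$.

To treat inequalities like equalities, we pad them with dummy consumption. Let $s_i(x,z)=(z_i-\widehat g^{\,0}_i(x))_+$ for $i\in\mathcal I$, and $s_i(x,z)=0$ otherwise. For $h:\mathcal X\to\mathbb R^m$, the padded consumption of a mixture is

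$$
P_t[h](z,c)=(1-\alpha)\sum_up_u(z)\big(h(x_t^u)+s(x_t^u,\delta_nu)\big)+\alpha\sum_up_u(c)\big(h(y^u)+s(y^u,\rho u)\big).
$$

The vector $Z_t$ is the virtual queue. Let $Y_t=Z_t-Z_{n+1}+(t-n-1)\zeta$ be its deviation from a straight line that drains the content inherited from the previous epoch. The two controls are

$$
z_t=\mathrm{clip}_{1/m}\Big(-\frac{Y_t}{mR}\Big),\qquad c_t=\mathrm{clip}_{1/m}\Big(-\frac{\widehat o_t+\zeta}{\alpha\rho}\Big),\qquad\text{where }\ \widehat o_t=P_t[\widehat g^{\,1}](0,0). \tag{3}
$$

Thus $z_t$ is linear feedback, while $c_t$ cancels the estimated offset and drains the inherited content. The decision and the updates are

$$
x_t=(1-\alpha)\sum_up_u(z_t)x_t^u+\alpha\sum_up_u(c_t)y^u, \tag{4}
$$

$$
Z_{t+1}=Z_t+P_t[g_t](z_t,c_t), \tag{5}
$$

$$
x_{t+1}^u=\Pi_{\mathcal X(\delta_nu)}\Big(x_t^u-\frac{D}{G\sqrt n}\nabla f_t(x_t^u)\Big). \tag{6}
$$

Here $\Pi$ is Euclidean projection and $\nabla f_t$ is a fixed choice of subgradient. The update (6) does not involve the queue.

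## 5 Main Results

Let $\bar f=\frac1T\sum_tf_t$. The value function in hindsight and its Jensen gap are

$$
v(z)=\min\{\bar f(x):x\in\mathcal X,\ g(x)\preceq z\},\qquad \omega(\delta)=\frac1{2m}\sum_{u\in\mathcal U}v(\delta u)-v(0).
$$

We set $v(z)=+\infty$ if $z$ is infeasible. The function $v$ is convex, and $|v(z)|\le1$ for $\|z\|_1\le\rho$. Hence $\omega$ is convex and nondecreasing on $[0,\rho]$, with $\omega(0)=0$.

The dual function is $q(\lambda)=\min_{x\in\mathcal X}\{\bar f(x)+\langle\lambda,g(x)\rangle\}$ on $\Lambda=\{\lambda:\lambda_i\ge0\text{ for }i\in\mathcal I\}$. We say that it has an *error bound of order $r\ge1$* with constant $\nu>0$ if some maximizer $\lambda^*$ satisfies

$$
q(\lambda^*)-q(\lambda)\ge\nu\|\lambda-\lambda^*\|^r\qquad\text{for all }\lambda\in\Lambda\text{ with }\|\lambda-\lambda^*\|\le1 .
$$

A linear program with a unique multiplier has such a bound with $r=1$, because $q$ is piecewise linear. The error bound of Qiu et al. (2020) concerns every window of losses, but only multipliers far from the optimal set. Ours concerns only the overall average, but extends down to distance zero.

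**Lemma 5.1.** Suppose an error bound of order $r$ holds, and let $0\le\delta\le\min\{\nu,\rho\}$. Then $\omega(\delta)=0$ if $r=1$, and $\omega(\delta)\le\delta(\delta/\nu)^{1/(r-1)}$ if $r>1$.

Neither of our two theorems requires an error bound.

**Theorem 5.2.** Suppose Assumptions 3.1 and 3.2 hold and $B\ge2n_0$. For every loss sequence, UCDC has $\mathrm{Backlog}(T)\le B$ with probability at least $1-T^{-2}$, and

$$
\mathrm{Regret}(T)\le T\,\omega\Big(\frac{512m\iota}{B}\Big)+\Big(4DG+\frac{300m\Gamma}{\rho}\Big)\sqrt T .
$$

Call a controller *causal* if $x_t$ is a function of $g_1,\dots,g_{t-1}$ and independent randomness. It may know all the losses and the distribution of $g_t$.

**Theorem 5.3.** Suppose Assumption 3.1 holds, and $\mathrm{Var}\langle e,g_1(x)\rangle\ge\sigma^2>0$ for all $x\in\mathcal X$ and $\|e\|_1=1$. Let $B\ge1/\rho$ and $T\ge2000B^2/\sigma^6$. Every causal controller with $\mathbb E\,\mathrm{Backlog}(T)\le B$ satisfies

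$$
\mathbb E\sum_{t=1}^T\bar f(x_t)-Tv(0)\ \ge\ \frac T2\,\omega\Big(\frac{\sigma^6}{2000B}\Big)-\frac{2mB}{\rho}.
$$

The left side is the regret on the constant sequence $f_t=\bar f$, and the last term is $\mathcal O(\sqrt T)$. So adversarial losses and an unknown distribution together cost at most a logarithmic factor in the buffer and an additive $\widetilde{\mathcal O}(\sqrt T)$ in regret.

**Corollary 5.4 (buffer exponents).** Under an error bound of order $r$ with fixed $\nu$, UCDC has regret $\widetilde{\mathcal O}(\sqrt T)$ with $B=\mathcal O(T^{(r-1)/(2r)}\log T)$. Without an error bound, $B=\mathcal O(\sqrt T)$ suffices. In the worst case these sizes are necessary, up to a constant for $r=1$ and up to logarithmic factors otherwise.

In the energy-harvesting model, $\mathcal X=\{x\ge0:\|x\|_1\le1\}$ and the harvests $H_t\in[0,1]$ are i.i.d. with unknown mean $\mu\in[\rho,1-\rho]$. A battery of capacity $C$ starts at $L_1=0$ and evolves as $L_{t+1}=\min\{L_t-\|x_t\|_1+H_t,C\}$. Every decision must satisfy $\|x_t\|_1\le L_t$. Regret is measured with the inequality constraint $g_t(x)=\|x\|_1-H_t$.

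**Corollary 5.5 (energy harvesting).** Suppose the losses have $\beta$-Lipschitz gradients and $C\ge2n_0+1$. Some policy that is always feasible has regret $\widetilde{\mathcal O}(\sqrt T+\beta T/C^2)$. If $\mathrm{Var}(H_1)>0$, $d=1$ and $f_t(x)=-\log(1+x)$, then regret $\widetilde{\mathcal O}(\sqrt T)$ requires $C=\widetilde\Omega(T^{1/4})$.

The $\sqrt T$ worst case is exceptional, even for nonsmooth losses.

**Corollary 5.6 (typical constraint levels).** Fix any loss sequence. Replace $g_t$ by $g_t-b$, and suppose the conditions of Section 3 hold for every $b\in[-\ell,\ell]^m$. Averaged uniformly over $b$, the regret of UCDC is at most $\widetilde{\mathcal O}(\sqrt T+T/(\ell B^2))$.

Call a causal controller *steady* if $x_t$ has the same law for all $t$. An example is any feedback rule on the battery level, started from a stationary distribution.

**Corollary 5.7 (regret against controllers).** Suppose Assumption 3.2 holds, along with the hypotheses of Theorem 5.3 for a buffer $B'$. With $B=\mathcal O(B'\log T)$, the expected loss of UCDC exceeds that of any steady controller with expected backlog at most $B'$ by at most $\widetilde{\mathcal O}(\sqrt T)$.

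Finally, the adversary must be oblivious.

**Proposition 5.8.** There is an instance on which $\omega\equiv0$ for all linear losses, but an adaptive adversary using linear losses forces regret at least $B\lfloor T/\lceil(48B)^2\rceil\rfloor$ on every algorithm with expected backlog at most $B$.

## 6 Theoretical Analysis

We derive the two theorems from the lemmas below. The supplementary material proves all lemmas, corollaries and Proposition 5.8.

### 6.1 Proof of Regret Bound

Fix an epoch $n$. Let $\mathcal F_t=\sigma(g_1,\dots,g_t)$ and $\mathcal G=\mathcal F_{n/2}$. Let $\mathcal E\in\mathcal G$ be the event that $\widehat g^{\,0}$ is accurate. Because the confidence sets are frozen and the losses are oblivious, *all points $x_t^u$ and $y^u$ of the epoch, and their paddings, are $\mathcal G$-measurable*.

The weights $p_u$ are affine, so

$$
P_t[g](z,c)=o_t+(1-\alpha)A_tz+\alpha Mc \tag{7}
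$$

for a $\mathcal G$-measurable vector $o_t$ and $\mathcal G$-measurable matrices $A_t$ and $M$. Define

$$
W_t=I-\frac{(1-\alpha)A_t}{mR},\qquad w_t=o_t+\zeta-\frac{M}{\rho}(\widehat o_t+\zeta),\qquad \xi_t=P_t[g_t](z_t,c_t)-P_t[g](z_t,c_t).
$$

We always have $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\|\xi_t\|\le2$. If neither control is clipped in round $t$, then (3), (5) and (7) give

$$
Y_{t+1}=W_tY_t+w_t+\xi_t. \tag{8}
$$

The first lemma shows that this recursion contracts, and that the mean of its forcing term is of second order in $\varepsilon$.

**Lemma 6.1.** Let $\gamma=\delta_n/(2mR)$. On $\mathcal E$,

$$
\|W_t\|\le1-\gamma,\qquad\|w_t\|\le3,\qquad\|\mathbb E[w_t\mid\mathcal G]\|\le8m\varepsilon^2/\rho .
$$

If $\widehat g^{\,1}$ is also accurate, then $c_t$ is not clipped and $\|w_t\|\le2\varepsilon$.

The contraction yields our high-probability drift bound.

**Lemma 6.2.** There is an event $\mathcal D$ of probability at least $1-T^{-2}$ on which all estimates are accurate, nothing is clipped, and $\|Z_t\|\le B/4$ for all $n_0<t\le T+1$.

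Let $\phi_t=\frac12\sum_uf_t(x_t^u)u$. This vector is $\mathcal G$-measurable and satisfies $\|\phi_t\|_1\le m$. The cost of steering in round $t$ is $\langle\phi_t,z_t\rangle$. It can be large on a given path, but its expectation is small.

**Lemma 6.3.** In every round of the epoch, $\mathbb E\langle\phi_t,z_t\rangle\le2m\varepsilon/\rho+2/T$.

**Lemma 6.4.** Let $x_*^u$ attain $v(\delta u)$. On $\mathcal E$, for every $u\in\mathcal U$,

$$
\sum_{t\text{ in epoch }n}\big(f_t(x_t^u)-f_t(x_*^u)\big)\le DG\sqrt n+32m\varepsilon n/\rho .
$$

*Proof of the regret bound in Theorem 5.2.* For $t>n_0$, convexity and $|f_t|\le1$ give

$$
f_t(x_t)\le\sum_up_u(z_t)f_t(x_t^u)+2\alpha=\frac1{2m}\sum_uf_t(x_t^u)+\langle\phi_t,z_t\rangle+2\alpha .
$$

By definition, $\sum_{t=1}^T\frac1{2m}\sum_uf_t(x_*^u)=T(v(0)+\omega(\delta))$. Therefore

$$
\mathrm{Regret}(T)\le T\omega(\delta)+2\min\{n_0,T\}+\underbrace{\mathbb E\sum_{t>n_0}\frac1{2m}\sum_u\big(f_t(x_t^u)-f_t(x_*^u)\big)}_{\text{Term (I)}}+\underbrace{\mathbb E\sum_{t>n_0}\big(\langle\phi_t,z_t\rangle+2\alpha\big)}_{\text{Term (II)}} .
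$$

Summing geometric series over the epochs gives $\sum\sqrt n\le4\sqrt T$ and $\sum\varepsilon n\le5\Gamma\sqrt T$.

For Term (I), use Lemma 6.4 on $\mathcal D$ and the trivial bound $2T$ off $\mathcal D$. For Term (II), use Lemma 6.3 and $2\alpha=10m\varepsilon/\rho$. This gives

$$
\text{Term (I)}\le4DG\sqrt T+\frac{160m\Gamma\sqrt T}{\rho}+2,\qquad \text{Term (II)}\le\frac{60m\Gamma\sqrt T}{\rho}+2 .
$$

Finally, $2\min\{n_0,T\}\le2\sqrt{n_0T}\le64m\Gamma\sqrt T/\rho$. Adding these bounds proves the claim. ∎

### 6.2 Proof of Backlog Bound

**Lemma 6.5.** For every $t>n_0$, we have $g_t(x_t)\preceq Z_{t+1}-Z_t$.

*Proof of the backlog bound in Theorem 5.2.* Take any interval of rounds. Its warm-up part contributes at most $n_0$ in absolute value to each coordinate. By Lemma 6.5, the sum over its remaining part $\{a,\dots,b\}$ is $\preceq Z_{b+1}-Z_a$. On $\mathcal D$, the violation is thus at most $n_0+B/2\le B$. ∎

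### 6.3 Proof of Lower Bound

**Lemma 6.6.** Let $S$ be a sum of $\tau$ martingale differences, each bounded by $c$ in absolute value and with conditional variance at least $\sigma^2$. Then $\mathbb E|S|\ge\sigma^3\sqrt\tau/(\sqrt3\,c^2)$.

*Proof of Theorem 5.3.* Let $-\lambda$ be a subgradient of $v$ at $0$. Testing at the points $\rho u$ shows $\|\lambda\|\le2/\rho$. The function

$$
\psi(z)=v(z)-v(0)+\langle\lambda,z\rangle
$$

is convex and nonnegative, and $\psi(0)=0$.

Set $Q_1=0$ and $Q_{t+1}=Q_t+g_t(x_t)$, taking positive parts in the coordinates of $\mathcal I$. Then $g_t(x_t)\preceq Q_{t+1}-Q_t$, and $\|Q_a-Q_b\|\le\mathrm{Backlog}(T)$ for all $a,b$.

Let $\tau=\lceil(42B/\sigma^3)^2\rceil$ and $\delta'=\sigma^6/(2000B)$. Since $\sigma\le1$ and $B\ge1/\rho$, we have $\tau\le T$, $\delta'\le B/\tau$ and $\delta'<\rho$. Split the rounds into blocks of length $\tau$ and possibly one shorter block. For a block $J=\{a,\dots,b\}$, put

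$$
\Xi_J=\sum_{t\in J}\big(g_t(x_t)-g(x_t)\big),\qquad V_J=\frac{Q_{b+1}-Q_a-\Xi_J}{|J|}.
$$

By causality, $\Xi_J$ is a sum of martingale differences. The average decision $\bar x$ of the block satisfies $g(\bar x)\preceq V_J$, so $\sum_{t\in J}\bar f(x_t)\ge|J|\,v(V_J)$. Moreover, $\sum_J|J|\,\mathbb EV_J=\mathbb EQ_{T+1}$. Hence

$$
\mathbb E\sum_t\bar f(x_t)-Tv(0)\ge\sum_J|J|\,\mathbb E\psi(V_J)-\frac{2mB}{\rho}. \tag{9}
$$

The full blocks cover at least $T/2$ rounds. It therefore suffices to show $\mathbb E\psi(V_J)\ge\omega(\delta')$ for each full block, and we may assume $\omega(\delta')>0$.

Since $\omega(\delta')$ is the average of the numbers $\psi(\delta'u)$, some $u$ has $\psi(\delta'u)\ge\omega(\delta')$. Let $h$ be a subgradient of $\psi$ at the interior point $\delta'u$. Testing at $0$ gives $\|h\|_1\ge\omega(\delta')/\delta'$. With $e=h/\|h\|_1$, the subgradient inequality and $\psi\ge0$ give

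$$
\psi(z)\ge\frac{\omega(\delta')}{\delta'}\big(\langle e,z\rangle-\delta'\big)_+\qquad\text{for all } z.
$$

Lemma 6.6 with $c=2$ gives $\mathbb E|\langle e,\Xi_J\rangle|\ge\sigma^3\sqrt\tau/7\ge6B$. This variable is centered, so its negative part has mean at least $3B$. Thus

$$
\mathbb E\big(\langle e,V_J\rangle-\delta'\big)_+\ge\frac{3B}{\tau}-\frac B\tau-\delta'\ge\delta' .
$$

It follows that $\mathbb E\psi(V_J)\ge\omega(\delta')$, and (9) gives the theorem. ∎

## 7 Conclusion

Up to a logarithmic factor in its size and an additive $\widetilde{\mathcal O}(\sqrt T)$ in regret, a finite buffer costs no more under oblivious adversarial losses and unknown stochastic constraints than under a known constant loss. That cost is governed by the error bound of a single dual function. Our regret guarantee is in expectation and uses full-information feedback. Bandit feedback and the remaining logarithmic factor are left open.

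---

# Supplementary Material

## A Structure of the Hindsight Problem

### A.1 Proof of Lemma 5.1

Since $\mathcal X$ is compact, the minimax theorem gives $v(z)=\sup_{\lambda\in\Lambda}\{q(\lambda)-\langle\lambda,z\rangle\}$. In particular, $v(0)=q(\lambda^*)$.

Write $a=\|\lambda-\lambda^*\|$. Concavity along the segment from $\lambda^*$ to $\lambda$ extends the error bound to $q(\lambda^*)-q(\lambda)\ge\nu a$ for $a>1$. As $\delta\le\nu$, we obtain

$$
v(\delta u)\le v(0)-\delta\langle\lambda^*,u\rangle+\sup_{0\le a\le1}(\delta a-\nu a^r).
$$

For $r=1$ the supremum is zero. For $r>1$ the expression is positive only if $a<(\delta/\nu)^{1/(r-1)}$, so the supremum is at most $\delta(\delta/\nu)^{1/(r-1)}$. Averaging over $u$ removes the linear term. ∎

### A.2 Proof of Corollary 5.4

Take $B=\max\{2n_0,\,512m\iota T^{(r-1)/(2r)}/\nu\}$. Lemma 5.1 gives $T\omega(\delta)\le\nu\sqrt T$. Without an error bound, convexity gives $\omega(\delta)\le(\delta/\rho)\omega(\rho)\le2\delta/\rho$, and we take $B=\max\{2n_0,\sqrt T\}$. Theorem 5.2 proves both upper bounds.

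For the lower bounds, let $\mathcal X=[-1,1]$ and let $\eta_t$ be independent uniform signs. Impose the equality constraint $g_t(x)=(x+\eta_t)/2$, so that $\rho=\sigma=1/2$. For $f_t(x)=|x|^a$ with $a\ge1$, we have $\omega(\delta)=(2\delta)^a$. By Theorem 5.3, regret $\widetilde{\mathcal O}(\sqrt T)$ requires $B=\widetilde\Omega(T^{1/(2a)})$.

If $a=r/(r-1)$, then $q(\lambda)$ is a negative constant times $|\lambda|^r$ on $[-1,1]$. This proves the claim for order $r>1$. The choice $a=1$ proves it without an error bound.

For $r=1$, take linear losses and the equality constraint $g_t(x)=(x+2\eta_t)/3$, so that $\nu=1/3$. A run of $k$ positive signs forces backlog at least $k/3$ under any decisions. A run of length $\lfloor\frac12\log_2T\rfloor$ occurs with probability tending to one. ∎

### A.3 Proof of Corollary 5.5

The assumptions hold with $m=\kappa=1$. Let $x^*$ attain $v(0)$. For $\delta\le\rho$, the points $(1\pm\delta/\mu)x^*$ lie in $\mathcal X$ and satisfy $g\le\pm\delta$. They have midpoint $x^*$ and lie within Euclidean distance $\delta$ of it. Smoothness gives $\omega(\delta)\le\beta\delta^2/2$.

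Run UCDC with $B=\min\{C-1,\max\{2n_0,\sqrt T\}\}$, and use only $B+1$ units of the battery. If a proposal $x_t$ needs more energy than $L_t$, scale it down to use exactly $L_t$. This does not affect the internal updates. Let $k_t=(\|x_t\|_1-L_t)_+$ be the shortfall.

Let $Q_t$ be the queue generated by the unscaled proposals, so $Q_t\le B$ on $\mathcal D$. Put $\Delta_t=B+1-L_t-Q_t$, with $\Delta_1=B+1$. On $\mathcal D$ we have $\|x_t\|_1-L_t\le\Delta_t$, so $\Delta_t\ge0$ implies $k_t\le\Delta_t$. The battery recursion reads

$$
B+1-L_{t+1}=\big(Q_t+\|x_t\|_1-H_t+\Delta_t-k_t\big)_+ .
$$

Comparing with the recursion for $Q_{t+1}$ gives $0\le\Delta_{t+1}\le\Delta_t-k_t$. By induction, $\sum_tk_t\le B+1$ on $\mathcal D$. Scaling therefore adds at most $G(B+1)+2/T$ to the regret, and Theorem 5.2 gives the upper bound.

Conversely, every feasible policy has $\sum_{t=a}^bg_t(x_t)\le L_a-L_{b+1}\le C$, so its backlog is at most $C$. For the stated loss,

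$$
\omega(\delta)=-\tfrac12\log\big(1-\delta^2/(1+\mu)^2\big)\ge\delta^2/8 .
$$

Theorem 5.3 now gives the lower bound. ∎

### A.4 Proof of Corollary 5.6

The shifted value function is $z\mapsto v(b+z)$. Fix all coordinates of $b$ but one, and let $V$ be the resulting function of the free coordinate. It is convex and bounded by $1$ in absolute value on $[-\ell-\rho,\ell+\rho]$. Hence it is $(4/\rho)$-Lipschitz on $[-\ell-\rho/2,\ell+\rho/2]$.

With $F(a)=V(a+\delta)-V(a)$ and $\delta\le\rho/2$,

$$
\int_{-\ell}^{\ell}\big(V(a+\delta)+V(a-\delta)-2V(a)\big)\,da=\int_{\ell-\delta}^{\ell}F-\int_{-\ell-\delta}^{-\ell}F\le\frac{8\delta^2}{\rho}.
$$

So the average of $\omega(\delta)$ over $b$ is at most $2\delta^2/(\rho\ell)$. Apply Theorem 5.2. ∎

### A.5 Proof of Corollary 5.7

A steady controller has $\mathbb E\sum_tf_t(x_t)=\mathbb E\sum_t\bar f(x_t)$. By Theorem 5.3, this is at least $Tv(0)+\frac T2\omega(\delta')-\mathcal O(\sqrt T)$, where $\delta'=\sigma^6/(2000B')$.

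Take $B=\max\{2n_0,2^{21}m\iota B'/\sigma^6\}$. Then $\delta\le\delta'/2$, and convexity gives $\omega(\delta)\le\omega(\delta')/2$. Apply Theorem 5.2. ∎

## B Proofs of the Lemmas in Sections 4 and 6.1

### B.1 Proof of Lemma 4.1

Let $N=n/2$. Changing one sample changes $\sup_x|\widehat g_i(x)-g_i(x)|$ by at most $2/N$. By McDiarmid's inequality, this supremum exceeds its mean by $a$ with probability at most $e^{-Na^2/2}$. Take $a=\sqrt{2\iota/N}$, use Assumption 3.2, and take a union bound over $i$. ∎

### B.2 Proof of Lemma 6.1

Work on $\mathcal E$, where none of the optimistic sets used by the algorithm is empty. For $x\in\mathcal X(z)$, the definition of the padding gives $\|\widehat g^{\,0}(x)+s(x,z)-z\|\le\varepsilon$. Hence the vectors

$$
a^u=g(x_t^u)+s(x_t^u,\delta_nu),\qquad b^u=g(y^u)+s(y^u,\rho u)
$$

satisfy $\|a^u-\delta_nu\|\le2\varepsilon$ and $\|b^u-\rho u\|\le2\varepsilon$. The coefficients in (7) are

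$$
o_t=\frac1{2m}\sum_u\big((1-\alpha)a^u+\alpha b^u\big),\qquad A_t=\frac12\sum_ua^uu^\top,\qquad M=\frac12\sum_ub^uu^\top .
$$

We have $\sum_uu=0$ and $\sum_uuu^\top=2I$. So $\|o_t\|\le2\varepsilon$, and every entry of $A_t-\delta_nI$ and of $M-\rho I$ is at most $2\varepsilon$ in absolute value. Therefore

$$
\|A_t-\delta_nI\|\le2m\varepsilon\le\delta_n/4,\qquad\|M/\rho-I\|\le2m\varepsilon/\rho\le1/8 .
$$

By (2),

$$
\|W_t\|\le1-\frac{(1-\alpha)(\delta_n-\delta_n/4)}{mR}\le1-\frac{33}{64}\cdot\frac{\delta_n}{mR}\le1-\gamma .
$$

Next, write

$$
w_t=(o_t-\widehat o_t)-(M/\rho-I)(\widehat o_t+\zeta). \tag{10}
$$

We always have $\|\widehat o_t-o_t\|\le2$ and $\|\zeta\|\le2\varepsilon$. Thus $\|w_t\|\le2+(2+4\varepsilon)/8\le3$.

The estimate $\widehat g^{\,1}$ is independent of $\mathcal G$, and $\widehat o_t$ evaluates it at $\mathcal G$-measurable points with deterministic weights. Hence $\mathbb E[\widehat o_t\mid\mathcal G]=o_t$. By (10),

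$$
\|\mathbb E[w_t\mid\mathcal G]\|=\big\|(M/\rho-I)\big(o_t+\mathbb E[\zeta\mid\mathcal G]\big)\big\|\le\frac{2m\varepsilon}{\rho}\cdot4\varepsilon .
$$

Finally, if $\widehat g^{\,1}$ is accurate, then $\|\widehat o_t-o_t\|\le\varepsilon$. It follows that $\|\widehat o_t+\zeta\|\le5\varepsilon=\alpha\rho/m$, so $c_t$ is not clipped. Equation (10) gives $\|w_t\|\le\varepsilon+5\varepsilon/8\le2\varepsilon$. ∎

### B.3 Proof of Lemma 6.2

In epoch $n$, let $\Phi_{t,j}=W_{t-1}\cdots W_{j+1}$, with $\Phi_{t,t-1}=I$. These matrices are $\mathcal G$-measurable, and $\|\Phi_{t,j}\|\le(1-\gamma)^{t-1-j}$ on $\mathcal E$. For $n+1\le t\le\min(2n,T)+1$, define

$$
N_t=\sum_{j=n+1}^{t-1}\Phi_{t,j}\xi_j,\qquad\widetilde Y_t=N_t+\sum_{j=n+1}^{t-1}\Phi_{t,j}w_j . \tag{11}
$$

Then $\widetilde Y_{n+1}=0$, and $\widetilde Y$ obeys (8) whether or not clipping occurs.

*The event $\mathcal D$.* Fix $t$ and a coordinate $i$. The terms $\mathbf 1_{\mathcal E}(\Phi_{t,j}\xi_j)_i$ are martingale differences in $j$. They are bounded by $2(1-\gamma)^{t-1-j}$, and the squares of these bounds sum to at most $4/\gamma$. Azuma's inequality gives

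$$
\Pr\big(\mathcal E\cap\{|N_{t,i}|>R/2\}\big)\le2\exp(-R^2\gamma/32)=2e^{-\iota}.
$$

Let $\mathcal D$ be the event that, in every epoch, both estimates are accurate and $\|N_t\|\le R/2$ for all $t$. There are at most $T$ epochs and at most $T$ nonempty sums $N_t$. With Lemma 4.1, we get $\Pr(\mathcal D^c)\le4mTe^{-\iota}=T^{-2}$.

*Induction on $\mathcal D$.* We show that $\|Z_{n+1}\|\le R$ at the start of every epoch. This holds in the first epoch because $Z_{n_0+1}=0$.

Assume it for epoch $n$. Since $R\le2\varepsilon n$, the vector $\zeta=Z_{n+1}/n$ is not clipped. By Lemma 6.1, no $c_t$ is clipped, and

$$
\|\widetilde Y_t\|\le\frac R2+\frac{2\varepsilon}{\gamma}=\frac R2+\frac{4m\varepsilon R}{\delta_n}\le R .
$$

If $Y_t=\widetilde Y_t$, then $z_t$ is not clipped, and (8) gives $Y_{t+1}=\widetilde Y_{t+1}$. Both sequences start at zero, so they agree throughout the epoch. Consequently

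$$
Z_t=Y_t+\Big(1-\frac{t-n-1}{n}\Big)Z_{n+1}
$$

has norm at most $2R\le B/4$. If another epoch follows, then $\|Z_{2n+1}\|=\|\widetilde Y_{2n+1}\|\le R$. Since $R$ does not decrease, the induction continues. ∎

### B.4 Proof of Lemma 6.3

Let $X_t=-\mathbf 1_{\mathcal E}\langle\phi_t,\widetilde Y_t\rangle/(mR)$. By the preceding proof, $\langle\phi_t,z_t\rangle=X_t$ on $\mathcal D$.

We always have $|\langle\phi_t,z_t\rangle|\le1$. On $\mathcal E$, Lemma 6.1 and (11) give $\|\widetilde Y_t\|\le5T$, so $|X_t|\le5T/R\le T$. Therefore

$$
\mathbb E\langle\phi_t,z_t\rangle\le\mathbb EX_t+(1+T)T^{-2}\le\mathbb EX_t+2/T .
$$

Substitute (11) into $X_t$. Each coefficient $\mathbf 1_{\mathcal E}\phi_t^\top\Phi_{t,j}$ is bounded and $\mathcal G$-measurable, and $\mathcal G\subset\mathcal F_{j-1}$. So the terms containing $\xi_j$ have mean zero. Conditioning the other terms on $\mathcal G$ and applying Lemma 6.1,

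$$
|\mathbb EX_t|\le\frac{m}{mR}\cdot\frac1\gamma\cdot\frac{8m\varepsilon^2}{\rho}=\frac{16m^2\varepsilon^2}{\rho\,\delta_n}\le\frac{2m\varepsilon}{\rho}.
$$

The last step uses $\delta_n\ge8m\varepsilon$. ∎

### B.5 Proof of Lemma 6.4

Choose $y_*^u$ with $g(y_*^u)\preceq\rho u$. Set $\theta=(\delta_n-\delta)/(\rho-\delta)$, so that $0\le\theta\le16m\varepsilon/\rho\le1$.

The point $x'=(1-\theta)x_*^u+\theta y_*^u$ satisfies $g(x')\preceq\delta_nu$. On $\mathcal E$ it therefore lies in $\mathcal X(\delta_nu)$. Convexity also gives $f_t(x')\le f_t(x_*^u)+2\theta$.

Projected online gradient descent with step $\eta$ has regret at most $D^2/(2\eta)+\eta G^2n/2$ over at most $n$ rounds (Zinkevich, 2003). For $\eta=D/(G\sqrt n)$ this equals $DG\sqrt n$. Apply this bound with comparator $x'$. ∎

## C Proofs of the Lemmas in Sections 6.2 and 6.3

### C.1 Proof of Lemma 6.5

The decision (4) is a convex combination with the same weights as $P_t[g_t](z_t,c_t)$. For $i\in\mathcal I$, the function $g_{t,i}$ is convex and the padding is nonnegative. For $i\notin\mathcal I$, it is affine and the padding is zero. Hence $g_t(x_t)\preceq P_t[g_t](z_t,c_t)=Z_{t+1}-Z_t$. ∎

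### C.2 Proof of Lemma 6.6

For convex $F$ and centered $\xi\in[-c,c]$, we have $\mathbb EF(a+\xi)\le\frac12(F(a+c)+F(a-c))$. The right side is again convex in $a$. Applying this from the last increment to the first bounds $\mathbb ES^4$ by the fourth moment of a symmetric $\pm c$ random walk. Thus $\mathbb ES^4\le3c^4\tau^2$.

Also $\mathbb ES^2\ge\sigma^2\tau$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$, which proves the claim. ∎

## D Proof of Proposition 5.8

Take $\mathcal X=[-1,1]$ and the equality constraint $g_t(x)=(x+\eta_t)/2$, with independent uniform signs $\eta_t$. For linear losses, $v$ is linear on its domain, so $\omega\equiv0$. The only feasible comparator is $0$.

Let $\mu_t$ be the conditional mean of $x_t$ given the past decisions and signs. The adversary chooses $f_t(x)=\mathrm{sign}(\mu_t)\,x$, and the regret equals $\mathbb E\sum_t|\mu_t|$.

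On a block $J$ of length $\tau=\lceil(48B)^2\rceil$,

$$
\sum_{t\in J}\mu_t=2\sum_{t\in J}g_t(x_t)-S,\qquad S=\sum_{t\in J}(x_t-\mu_t+\eta_t).
$$

The terms of $S$ are martingale differences bounded by $3$, with conditional variance at least $1$. Lemma 6.6 gives $\mathbb E|S|\ge\sqrt\tau/16\ge3B$. Hence $\mathbb E\sum_{t\in J}|\mu_t|\ge3B-2B=B$. Summing over $\lfloor T/\tau\rfloor$ disjoint blocks proves the claim. ∎
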